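\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,bm,booktabs}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{The sharp trade-off between evidence and prediction\\ for Bayes factors in normal ANOVA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the normal one-way ANOVA model, we find how strongly a Bayes factor can support a true null model when the model-averaged predictor from the same prior has maximum risk at most $R$. The best possible odds are $\exp\{(\cE+o(1))R/2\}$ with an explicit $\cE$. The optimization is over all proper priors on the standardized effects, with the usual improper prior on the intercept and scale and equal model probabilities. The number of levels $p$ may be fixed or growing, provided that $R\ge p-1$, $R\to\infty$, $R=O(n)$ and the mean replication stays away from one. Among bounded effect sizes, the inconsistency region extends at most to noncentrality $(1+o(1))R$. A hyper-$g$ prior with a ball removed comes arbitrarily close to both bounds. For example, when $p$ and the replication both grow, exact domination of least squares allows odds of about $1.70$ per level and no more. For domination of least squares, we also obtain the sharp exponent for the five models of an unbalanced two-way layout without empty cells, when both numbers of levels grow and the mean replication has a finite limit above one.
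\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper is about what evidence for a null model costs in prediction. Take the one-way layout
\begin{equation}\label{one-way}
 y_{ij}=\mu+\alpha_i+\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r_i,
\end{equation}
with independent $N(0,\sigma^2)$ errors and unknown $\sigma^2$. Put $n=\sum_ir_i$ and $\bar r=n/p$. The null model $\cM_1$ has no level effects, and $\cM_{A+1}$ leaves them free. The size of the effects is measured by the noncentrality
\[
 \lambda=nc_A=\sigma^{-2}\sum\nolimits_{ij}(E[y_{ij}]-E[\bar y_{\cdot\cdot}])^2 .
\]

When $p\to\infty$ and $\bar r\to r<\infty$, many default Bayes factors have an \emph{inconsistency region}: they settle on $\cM_1$ although $c_A$ has a positive limit. The closed-form Bayes factor of \citet{Maruyama-2009} does so for $c_A<h(r)=r^{1/(r-1)}-1$. Related regions are found by \citet{Berger-etal-2003}, \citet{Moreno-etal-2010}, \citet{Wang-Maruyama-2016} and \citet{Moreno-etal-2025}, and \citet{Wang-2017} gives hyperpriors designed to avoid them.

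\citet{Maruyama-2009} defended the region on predictive grounds, by observing that the grand mean predicts better than the level means when $c_A<1/r$. \citet{Wang-Maruyama-2016} took up this argument and left its general justification open. The argument does not cover $1/r<c_A<h(r)$. It also concerns least squares predictors, whereas the prior behind a Bayes factor has a predictor of its own, the Bayesian model average.

We therefore ask the question for all priors at once. If the model average must have maximum risk at most $R$, how large can the inconsistency region be, and how strongly can the Bayes factor support a true null model? Least squares has constant risk $p-1$, so the choice $R=p-1$ demands exact minimaxity.

We allow any proper prior on the effects divided by $\sigma$, and assume that $R\ge p-1$, $R\to\infty$, $R=O(n)$ and $\liminf\bar r>1$. Theorems \ref{thm:upper} and \ref{thm:attain} then answer both questions sharply. Among bounded $c_A$, the region can extend to $\lambda=(1+o(1))R$ and no further. The odds for a true null model can reach $\exp\{(\cE+o(1))R/2\}$ and no more, where $\cE$ is an explicit function of $\lim (p-1)/R$ and $\lim R/n$. Three consequences are the following.
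\begin{enumerate}
\item Let $p\to\infty$ and $\bar r\to r\in(1,\infty)$. An inconsistency region $c_A<c$, with $c>0$, is compatible with exactly minimax prediction if and only if $c\le1/r$. So Maruyama's boundary $1/r$ is the correct one, but his Bayes factor exceeds it. Its maximum risk is asymptotically at least $rh(r)>1$ times that of least squares.
\item In the same setting, exact minimaxity is compatible with exponential evidence for a true null model. The best odds per level are about $1.33$ for $r=2$, and about $1.70$ if instead $\bar r\to\infty$.
\item For fixed $p$ and $R=o(n)$, the best log odds are $(2+o(1))R$. No mixture of $g$-priors achieves more than a quarter of this.
\end{enumerate}

The closest earlier result is that of \citet{Yang-2005}: in fixed dimension, consistent selection, and Bayesian model averaging along with it, cannot be minimax-rate optimal. See also \citet{Leeb-Potscher-2008}, and \citet{vdPas-Grunwald-2018}, where the switch criterion is shown to lose only a factor $\log\log n$. For the Bayes procedures above, we determine the exact rate of exchange behind this conflict, in growing as well as fixed dimension. Exactly minimax estimators which set coordinates to zero are given by \citet{Zhou-Hwang-2005} and \citet{Maruyama-2014}, and proper Bayes minimax estimators with several shrinkage targets by \citet{Bhagwat-etal-2026}. Those papers address estimation rather than the size of a Bayes factor.

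The idea of strengthening evidence for a null model by keeping the prior away from it is not ours; see \citet{Verdinelli-Wasserman-1996}, \citet{Johnson-Rossell-2010} and, for estimation, \citet{Rossell-Telesca-2017}. We find how far it can be taken under a risk constraint, and show that no other prior, symmetric or not, does better.

Section \ref{sec:BF} gives the Bayes factor and the predictor for a general prior and introduces the prior that we propose. Section \ref{sec:main} states the trade-off. Section \ref{sec:two-way} treats the five models of two-way ANOVA. The longer proofs are in the Appendix.

\section{Bayes factors and predictors for one-way ANOVA}
\label{sec:BF}

\subsection{Canonical form}
Put $d=p-1$, $m=n-p$ and $N=n-1=d+m$. Let the columns of $\bm U_A$ be an orthonormal basis of the space of centered level means. Then \eqref{one-way} reads $\bm y=\theta_1\bm 1_n+\bm U_A\bm\theta+\bm\epsilon$ with $\bm\theta\in\mathbb R^d$ and $\lambda=\|\bm\theta\|^2/\sigma^2$. The vector $\bm x=\bm U_A'\bm y\sim N_d(\bm\theta,\sigma^2\bm I)$ is independent of the within-group sum of squares $W_E\sim\sigma^2\chi^2_m$. We write
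\[
 W_H=\|\bm x\|^2,\qquad W_T=W_H+W_E,\qquad \bm z=\bm x/\sqrt{W_T},\qquad u=\|\bm z\|^2 .
\]
For a predictor $\bar y_{\cdot\cdot}\bm 1_n+\bm U_A\bm\delta$, let
\[
 \Risk(\bm\delta)=E\|\bm\delta-\bm\theta\|^2/\sigma^2 .
\]
The criterion of \citet{Maruyama-2009} is the mean squared error in predicting an independent copy of $\bm y$, divided by $n\sigma^2$. It equals $1+\{1+\Risk(\bm\delta)\}/n$. The least squares rule $\bm\delta=\bm x$ has risk $d$ and is minimax.

\subsection{Priors, the Bayes factor and the predictor}
Each model has prior probability $1/2$, and in both $(\theta_1,\sigma^2)$ has density $1/\sigma^2$. Under $\cM_{A+1}$,
\begin{equation}\label{prior}
 \bm\xi=\bm\theta/\sigma\sim\Pi\quad\text{independently of }(\theta_1,\sigma^2),
\end{equation}
where $\Pi$ is \emph{any} probability measure on $\mathbb R^d$. It may depend on the design. This is the form required by the group invariance criterion of \citet{Bayarri-etal-2012}, and it includes all mixtures of $g$-priors.

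The predictor is the Bayes rule for the above loss, $\bm\delta_\Pi=E[\bm\theta/\sigma^2|\bm y]/E[1/\sigma^2|\bm y]$, where the posterior is taken over both models. Let $\rho$ have the $\chi_N$ distribution and put $M(t)=E[e^{t\rho}]$.

\begin{lem}\label{lem:BF}
The Bayes factor of $\cM_{A+1}$ to $\cM_1$ and the Bayes rule are
\begin{equation}\label{B-delta}
 B=\int e^{-\|\bm\xi\|^2/2}M(\bm\xi'\bm z)\,\Pi(d\bm\xi),\qquad
 \bm\delta_\Pi=\frac{\sqrt{W_T}\,\nabla B}{N(1+B)+\bm z'\nabla B},
\end{equation}
where $\nabla$ is the gradient in $\bm z$. The denominator is at least $N$.
\end{lem}
\begin{proof}
Integrate out $\theta_1$ and substitute $\rho=\sqrt{W_T}/\sigma$. The likelihood ratio to $\bm\xi=\bm0$ becomes $\exp(\rho\bm\xi'\bm z-\|\bm\xi\|^2/2)$, and the posterior of $\rho$ under $\cM_1$ is $\chi_N$. This gives $B$. Next, $\bm\delta_\Pi=\sqrt{W_T}E[\rho\bm\xi|\bm y]/E[\rho^2|\bm y]$, and integration by parts gives $0<E[\rho^2e^{t\rho}]=NM(t)+tM'(t)$.
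\end{proof}

The prior that we propose starts from the hyper-$g$ prior \citep{Strawderman-1971,Liang-etal-2008}
\begin{equation}\label{hyper-g}
 \bm\xi\,|\,g\sim N_d(\bm 0,g\bm I),\qquad p(g)=(1+g)^{-2}.
\end{equation}
For $L>0$, let $\Pi_L$ be the law of $\bm\xi$ in \eqref{hyper-g} conditioned on $\|\bm\xi\|^2\ge L$. The value of $L$ is chosen in the next section.

\section{Evidence and consistency under a bound on the risk}
\label{sec:main}
Let $R=R_n$ be the largest risk that we accept. We assume that, as $n\to\infty$,
\begin{equation}\label{regime}
 R\ge d,\qquad R\to\infty,\qquad \frac dR\to a,\qquad \frac RN\to b<\infty,\qquad ab<1 .
\end{equation}
If $p$ is fixed and $R=o(n)$, then $a=b=0$. If $p\to\infty$, $\bar r\to r\in(1,\infty]$ and $R=d$, then $a=1$ and $b=1/r$.

For $s\ge0$ define
\[
 V(s)=\frac{a+s}{1+bs},\qquad \psi(s)=s+\frac{\log(1+bs)}{b}-a\log\Big(1+\frac sa\Big),
\]
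with the limiting values when $a=0$ or $b=0$. Define $G$ on $[0,\infty)$ by $G(sV(s))=\psi(s)$. For $\ell>0$, let $\tau(\ell)$ be the positive solution of
\begin{equation}\label{tau}
 G(\tau V(\ell))=\tau,\qquad\text{and put}\qquad \cE(\ell)=\tau(\ell)-G(a\tau(\ell)).
\end{equation}
Appendix \ref{app:prep} shows that this solution is unique, that $\tau(\ell)>\ell$, and that $\cE$ is positive and continuous. The constant $\cE$ of Section \ref{sec:intro} is $\cE(1)$.

\begin{thm}\label{thm:upper}
Assume \eqref{regime}. Let $\Pi=\Pi^{(n)}$ be any priors \eqref{prior} with $\sup_{\bm\theta,\sigma}\Risk(\bm\delta_\Pi)\le R$.
\begin{enumerate}
\item If $B\to0$ in probability along a sequence of parameters with bounded $c_A$, then $\limsup\lambda/R\le1$.
\item Under $\cM_1$, for every $\varepsilon>0$,
\[
 \PR\big(B\ge\exp\{-(\cE(1)+\varepsilon)R/2\}\big)\to1 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
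See Appendix \ref{app:upper}.
\end{proof}

\begin{thm}\label{thm:attain}
Assume \eqref{regime}. Fix $\ell_0\in(0,1)$ and take $\Pi=\Pi_L$ with $L=\tau(\ell_0)R$.
\begin{enumerate}
\item There is an $n_0$ such that $\Risk(\bm\delta_\Pi)<R$ for all $n\ge n_0$ and all $(\bm\theta,\sigma)$.
\item In probability, $B\to0$ if $\limsup\lambda/R<\ell_0$, and $B\to\infty$ if $\liminf\lambda/R>\ell_0$.
\item Under $\cM_1$, $(2/R)\log B\to-\cE(\ell_0)$ in probability.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:attain}.
\end{proof}

If $\ell_0$ increases to $1$ slowly enough with $n$, one sequence of priors attains both bounds of Theorem \ref{thm:upper}. The risk bound in Theorem \ref{thm:attain} has no remainder term, so for $R=d$ the model average strictly dominates least squares. When $R=o(n)$, the Bayes factor is consistent under $\cM_1$ and whenever $\liminf c_A>0$.

\begin{remark}\label{rem:main}
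We spell out some special cases.
\begin{enumerate}
\item Let $p\to\infty$, $\bar r\to r\in(1,\infty)$ and $R=d$. Then $\lambda/R\sim rc_A$. Hence the inconsistency regions $c_A<c$, $c>0$, which are compatible with minimaxity are exactly those with $c\le1/r$.

\item The Bayes factor of \citet{Maruyama-2009} satisfies $B^{2/p}\to(1+\lim c_A)^{r-1}/r$, so it tends to zero when $\lim c_A<h(r)$. Note that $rh(r)>r\log r/(r-1)>1$. Part 1 of Theorem \ref{thm:upper}, with $R$ slightly below $nh(r)$, gives
\[
 \liminf\ \sup\nolimits_{\bm\theta,\sigma}\Risk/d\ \ge\ rh(r).
\]
Table \ref{tab} compares this procedure with the best minimax one.

\item If $a=b=0$, then $G(t)=2\sqrt t$ and $\cE(1)=\tau(1)=4$. For fixed $p$, BIC-type odds $n^{(p-1)/2}$ for a true null model thus need a maximum risk of $(1/4+o(1))(p-1)\log n$, and this suffices. If the maximum risk stays bounded, Theorem \ref{thm:upper} applies with $R\to\infty$ arbitrarily slowly. Then $1/B$ is bounded in probability under $\cM_1$, which recovers the conclusion of \citet{Yang-2005} for these procedures.

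\item For a $g$-prior, $B=(1+g)^{m/2}\{1+g(1-u)\}^{-N/2}$. So for every mixture of $g$-priors, $(1-u)^{N/2}B$ is nonincreasing in $u$. Comparing the null value of $u$ with $u_n$ in \eqref{Omega} below, we see that part 2 of Theorem \ref{thm:upper} holds for such mixtures with $b^{-1}\log(1+b)\le1$ in place of $\cE(1)$. They are therefore strictly suboptimal for $(a,b)=(1,0)$, and they lose at least a factor of four for $(a,b)=(0,0)$.
\end{enumerate}
\end{remark}

\begin{table}[t]
\centering
\caption{Limiting odds per level for a true null model when $p\to\infty$ and $\bar r\to r$. The entries are rounded values of the formulas.}
\label{tab}
\begin{tabular}{llcccc}\toprule
 & $r$ & 2 & 5 & 10 & $\infty$\\ \midrule
best minimax procedure & $\tau(1)$ & 2.57 & 2.63 & 2.66 & 2.69\\
 & $\cE(1)$ & 0.57 & 0.87 & 0.96 & 1.06\\
 & odds $e^{\cE(1)/2}$ & 1.33 & 1.54 & 1.62 & 1.70\\ \midrule
\citet{Maruyama-2009} & odds $\sqrt r$ & 1.41 & 2.24 & 3.16 & \\
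 & risk ratio at least $rh(r)$ & 2.00 & 2.48 & 2.92 & \\ \bottomrule
\end{tabular}
\end{table}

\section{Two-way ANOVA}
\label{sec:two-way}

\subsection{Canonical form}
Now let $y_{ijl}=\mu+\alpha_i+\beta_j+\gamma_{ij}+\epsilon_{ijl}$, with $p\times q$ cells, arbitrary cell sizes $r_{ij}\ge1$ and independent $N(0,\sigma^2)$ errors. There are four additive models, $\cM_1$, $\cM_{A+1}$, $\cM_{B+1}$ and $\cM_{A+B+1}$, and the full model $\cM_F$. In this section,
\[
 k=p+q-2,\qquad d=(p-1)(q-1),\qquad m=n-pq,\qquad N=n-p-q .
\]
Let $\bm x_0\in\mathbb R^k$ be orthonormal coordinates of $\bm y$ in the centered additive space. Let $\bm x\in\mathbb R^d$ be orthonormal coordinates in the orthogonal complement of the additive space within the space of cell means. Their means are $\bm\theta_0$ and $\bm\theta$, and we put $\lambda=nc_{AB}=\|\bm\theta\|^2/\sigma^2$. The risk now refers to $(\bm\theta_0,\bm\theta)$, so least squares has risk $k+d=pq-1$.

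An additive model $\cM_\gamma$ has $k_\gamma$ parameters in its mean besides the intercept, and residual sum of squares $S_\gamma$. We write $W_T=S_1$, $S=S_{A+B+1}=W_E+\|\bm x\|^2$ and $u=\|\bm x\|^2/S$. Each model has prior probability $1/5$. In each, $(\theta_1,\sigma^2)$ has density $1/\sigma^2$ and $(\bm\theta_0,\bm\theta)/\sigma$ has an independent proper prior, as in \eqref{prior}.

\begin{remark}
With the two-way priors of \citet{Maruyama-2009}, the maximum risk is infinite for every $n>pq+1$. To see this, let the main effects tend to infinity while the errors and $\bm\theta$ stay fixed. His Bayes factor of $\cM_F$ to $\cM_{A+B+1}$ is of order $W_T^{-d/2}\to0$. The posterior mean of $\sigma^{-2}$ is at most $n/W_E$ in the first model and at least $N/S$ in the second. So the estimate of $\bm\theta$ tends to zero, and by Fatou's lemma the limiting risk is at least $\lambda$, which is arbitrary. This is an instance of the conditional Lindley paradox of \citet{Som-etal-2016}.
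\end{remark}

\subsection{Priors and the Bayes factors}
Assume that $p,q\to\infty$ and $n/(pq)\to r\in(1,\infty)$. Take $R=d$, so that \eqref{regime} holds with $a=1$ and $b=1/r$. Fix $\ell_0\in(0,1)$ and put $L=\tau(\ell_0)d$. Let $B(u)$ be the function \eqref{B-delta} for $\Pi_L$ and the present $d$ and $N$.

An additive model receives the $g$-prior with
\[
 w=\frac1{1+g}\sim\mathrm{Beta}\Big(\frac{k+1-k_\gamma}2,\frac N2\Big).
\]
These priors belong to the family of \citet[Theorem 2.1]{Maruyama-2009}, and the one for $\cM_{A+B+1}$ is his recommended choice. For $\cM_F$, draw $(w,\bm\xi)$ from the probability measure
\[
 Z_F^{-1}e^{-w\|\bm\xi\|^2/2}\,\mathrm{Beta}(1/2,N/2)(dw)\,\Pi_L(d\bm\xi),
\]
where $Z_F$ is the normalizing constant. Then let $\bm\theta_0/\sigma\sim N_k(\bm0,(w^{-1}-1)\bm I)$ and $\bm\theta/\sigma=\sqrt{1-w}\,\bm\xi$. As shown in Appendix \ref{app:two-way}, the Bayes factors are
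\begin{gather}
 \BF_{\gamma:1}=C_\gamma\Big(\frac{W_T}{S_\gamma}\Big)^{N/2},\qquad
 \BF_{F:1}=\BF_{(A+B+1):1}\,\frac{B(u)}{Z_F},\label{two-BF}\\
 C_\gamma=\frac{\Gamma(\{k+1\}/2)\,\Gamma(\{n-1-k_\gamma\}/2)}{\Gamma(\{k+1-k_\gamma\}/2)\,\Gamma(\{n-1\}/2)}.\notag
\end{gather}

\subsection{Evidence and consistency}

\begin{thm}\label{thm:two-way}
Assume $p,q\to\infty$ and $n/(pq)\to r\in(1,\infty)$, and define $\cE$ with $(a,b)=(1,1/r)$.
\begin{enumerate}
\item Suppose that priors of the form \eqref{prior} on the five models give a Bayes rule with maximum risk at most $pq-1$. Then, under $\cM_1$ and for every $\varepsilon>0$,
\[
 \PR\big(\BF_{F:1}\ge\exp\{-(\cE(1)+\varepsilon)pq/2\}\big)\to1 .
\]
\item The priors leading to \eqref{two-BF} have the following properties.
\begin{enumerate}
\item For all large $n$, the risk of the Bayes rule is less than $pq-1$ at every parameter.
\item Under each additive model $\cM_\gamma$, whatever the main effects,
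\[
 \frac2{pq}\log\frac{\BF_{F:1}}{\BF_{\gamma:1}}\to-\cE(\ell_0)\quad\text{in probability}.
\]
Suppose also that, for some $c>0$, the squared distance from $E[\bm y]$ to every model not containing $\cM_\gamma$ is at least $cn\sigma^2$. Then $\PR(\cM_\gamma|\bm y)\to1$ in probability.
\item Whatever the main effects, $\PR(\cM_F|\bm y)$ tends in probability to $1$ if $\liminf c_{AB}>\ell_0/r$, and to $0$ if $\limsup c_{AB}<\ell_0/r$.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:two-way}.
\end{proof}

The threshold $\ell_0/r$ takes the place of the threshold $H(r,c_A+c_B)$ of \citet{Maruyama-2009}, which exceeds $1/r$ and grows without bound with the main effects.

\appendix
\section{Preparation}
\label{app:prep}
By scale equivariance we take $\sigma=1$. The positive constants $C$ and $c$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. We pass to subsequences without comment when it is enough to prove a claim along a further subsequence of every subsequence.

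\begin{center}{\bfseries the limiting functions}\end{center}
Since $ab<1$, the function $V$ is strictly increasing and concave. Direct differentiation gives $\psi'(s)=1+sV'(s)/V(s)$. Hence
\begin{equation}\label{Gprime}
 G'(t)=1/V(s),\qquad tG'(t)=s\qquad\text{for }t=sV(s).
\end{equation}
Put $F(\tau,\ell)=G(\tau V(\ell))-\tau$. By \eqref{Gprime}, $F$ is concave in $\tau$ and vanishes at $\tau=0$. It increases on $[0,\ell]$ and decreases to $-\infty$ on $[\ell,\infty)$. For $\tau>0$ it is strictly increasing in $\ell$. This proves the claims made after \eqref{tau}, because $\cE(\ell)=-F(\tau(\ell),0)$.

Since $tG'(t)$ is increasing, $G(\tau V(\ell))-G(\tau a)$ is nondecreasing in $\tau$. Also $F(\tau,\ell)\ge0$ implies $\tau\le\tau(\ell)$. Therefore
\begin{equation}\label{key-det}
 F(\tau,\ell)\ge0\quad\Longrightarrow\quad G(\tau V(\ell))-G(\tau a)\le\cE(\ell).
\end{equation}

\begin{center}{\bfseries standard probabilistic facts}\end{center}
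If $\lambda/R\to\ell<\infty$, then Chebyshev's inequality gives, in probability,
\begin{equation}\label{LLN}
 W_H/R\to a+\ell,\qquad W_E/N\to1-ab,\qquad Nu/R\to V(\ell).
\end{equation}
Jensen's inequality and Gaussian concentration give
\begin{equation}\label{M-bounds}
 \exp(tE\rho)\le M(t)\le\exp(tE\rho+t^2/2),\qquad E\rho\le\sqrt N,\quad E\rho\sim\sqrt N .
\end{equation}
If $\bm\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $\bm e$ is a unit vector, then
\begin{equation}\label{cap}
 \PR(\bm e'\bm\omega\ge t)\le(1-t^2)^{(d-1)/2}\qquad(0\le t<1).
\end{equation}
Finally, if two subsets of the sphere are at distance at least $\varepsilon$, the product of their probabilities is at most $Ce^{-cd\varepsilon^2}$. See \citet{Ledoux-2001} for these concentration inequalities.

\begin{center}{\bfseries the integrand of the Bayes factor}\end{center}
For $v\ge0$ let
\[
 K(v)=\max_{w>0}\{2vw-(w^2-1-\log w^2)/b\},
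\]
with $K(v)=2v$ if $b=0$. This function is continuous, convex and nondecreasing, and $K(0)=0$.

\begin{lem}\label{lem:LD}
\begin{enumerate}
\item If $\sqrt N t_n/R\to v\ge0$, then $(2/R)\log M(t_n)\to K(v)$.
\item Let $\bar M$ be the average of $M(\bm\xi'\bm z)$ over the direction of $\bm\xi$. If $N\|\bm\xi\|^2u/R^2\to t$, then $(2/R)\log\bar M\to G(t)$.
\item We have $G(t)=\sup_{0\le\kappa<1}\{K(\kappa\sqrt t)+a\log(1-\kappa^2)\}$.
\end{enumerate}
\end{lem}
\begin{proof}
For $b>0$, part 1 is Laplace's method for $w=\rho/\sqrt N$, whose density is proportional to $w^{N-1}e^{-Nw^2/2}$. For $b=0$ it follows from \eqref{M-bounds}, since $t_n^2=o(R)$.

Expanding the exponential gives, with $(\cdot)_j$ the rising factorial,
\begin{equation}\label{series}
 \bar M=\sum_{j\ge0}\frac{(N/2)_j}{(d/2)_j\,j!}\Big(\frac{\|\bm\xi\|^2u}2\Big)^j .
\end{equation}
Let $t=sV(s)>0$. The ratio of consecutive terms decreases in $j$, and it tends to $t/\{vV(v)\}$ when $2j/R\to v>0$. So the sum is within a factor $O(R)$ of its largest term, whose index satisfies $2j/R\to s$. By Riemann sums and integration by parts,
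\[
 \frac2R\log\bar M\to\int_0^s\log\frac{sV(s)}{vV(v)}\,dv=\int_0^s\Big(1+\frac{vV'(v)}{V(v)}\Big)dv=\psi(s).
\]
The case $t=0$ follows by monotonicity.

For part 3 we compute the same limit from part 1. If $a>0$, apply Laplace's method to the cosine $\kappa$ between $\bm\xi$ and $\bm z$, whose density is proportional to $(1-\kappa^2)^{(d-3)/2}$. If $a=0$, this cosine exceeds any fixed number below $1$ with probability at least $e^{-Cd}=e^{-o(R)}$, so the limit is $K(\sqrt t)$.
\end{proof}

From now on we write
\[
 X=\frac{Nu}{R(1-u)}=\frac{N\|\bm x\|^2}{RW_E}.
\]
The next lemma uses only $R\to\infty$ and $R=O(N)$.

\begin{lem}\label{lem:grad}
For every $X_1$ there is a $C$ such that, for all $\bm z$ with $X\le X_1$, all $\bm\xi$ and all $\Pi$,
\[
 e^{-\|\bm\xi\|^2/2}M(\bm\xi'\bm z)\le e^{CR-\|\bm\xi\|^2/C},\qquad
 \|\nabla B\|\le C\sqrt{NR}\,(B+e^{-R}).
\]
\end{lem}
\begin{proof}
We have $u\le X_1R/N$ and $1-u\ge c$. Put $Q=\|\bm\xi\|^2+R\rho^2/N$. For a small fixed $\varepsilon>0$, maximizing the exponent over $\bm\xi$ gives
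\[
 E\exp\Big(\frac{\varepsilon Q}2+\rho\bm\xi'\bm z-\frac{\|\bm\xi\|^2}2\Big)
 \le\Big(1-\frac{\varepsilon R}N-\frac u{1-\varepsilon}\Big)^{-N/2}\le e^{CR}.
\]
This implies the first bound. For the second, use $\rho\|\bm\xi\|\le\sqrt{N/R}\,Q$ and $Q\le C'R+(2/\varepsilon)e^{\varepsilon(Q-C'R)/2}$, with $C'$ large.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
\begin{center}{\bfseries a small Bayes factor forces a small estimate}\end{center}
Let $\lambda=O(R)$. By Lemmas \ref{lem:BF} and \ref{lem:grad} and by \eqref{LLN},
\begin{equation}\label{small-delta}
 \|\bm\delta_\Pi\|\le C\sqrt R\,(B+e^{-R})
\end{equation}
with probability tending to one, uniformly in the direction of $\bm\theta$.

For part 1, suppose that $\lambda\ge(1+\varepsilon)R$ along a subsequence. Since $\lambda=O(N)$, we may use \eqref{small-delta} with $\lambda$ in place of $R$. Then $B\to0$ gives $\|\bm\delta_\Pi\|=o_P(\sqrt\lambda)$. So the risk is at least $(1-o(1))\lambda>R$, a contradiction.

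For part 2, fix $\ell>1$ and draw $\bm\theta$ uniformly from the sphere $\|\bm\theta\|^2=\ell R$. With $C$ as in \eqref{small-delta}, choose $\eta>0$ so that $\sqrt\ell-2C\eta>1$. The risk bound gives
\[
 1\ge(\sqrt\ell-2C\eta)^2\{\PR(B\le\eta)-o(1)\},
\]
so $\PR(B>\eta)\ge c$. Now $\bm z=\sqrt u\,\bm\omega$, where $\bm\omega$ is uniform and independent of $u$. By \eqref{LLN} there are nonrandom $u_n$ such that
\begin{equation}\label{Omega}
 Nu_n/R\to V(\ell),\qquad \PR(\Omega)\ge c,\quad\text{where }\Omega=\{\bm\omega:B(\sqrt{u_n}\,\bm\omega)>\eta\}.
\end{equation}
By Lemma \ref{lem:grad}, the region $\|\bm\xi\|^2>CR$ contributes only $o(1)$ to $B(\sqrt{u_n}\,\bm\omega)$ when $C$ is large.

We shall find a $\tau$ with $F(\tau,\ell)\ge0$ such that, under $\cM_1$,
\begin{equation}\label{goal}
 (2/R)\log B\ge G(\tau a)-G(\tau V(\ell))-o_P(1).
\end{equation}
Part 2 then follows from \eqref{key-det} on letting $\ell\downarrow1$.

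\begin{center}{\bfseries the case $a=0$}\end{center}
Fix one $\bm\omega\in\Omega$. Cut $\{\|\bm\xi\|^2\le CR\}$ into $O(R)$ shells, on each of which $\|\bm\xi\|^2$ varies by at most $1$. Some shell $\mathcal S$ contributes at least $c/R$ to $B(\sqrt{u_n}\,\bm\omega)$, and we may assume that $\|\bm\xi\|^2/R\to\tau$ on it. Here $K(\sqrt t)=G(t)$, so Lemma \ref{lem:LD} gives
\[
 (2/R)\log\Pi(\mathcal S)\ge-F(\tau,\ell)-o(1).
\]
In particular $F(\tau,\ell)\ge0$. Under $\cM_1$ we have $Nu=o_P(R)$, so \eqref{M-bounds} gives $M(\bm\xi'\bm z)\ge e^{-o_P(R)}$ uniformly on $\mathcal S$. Hence $(2/R)\log B\ge-F(\tau,\ell)-\tau-o_P(1)$, which is \eqref{goal}.

\begin{center}{\bfseries the case $a>0$}\end{center}
Now $d$ is of order $R$. Since $\Pi$ has no symmetry, we must show that its mass is spread over enough directions.

\emph{Step 1: locating the mass.} Put $\varepsilon=d^{-1/4}$ and $\bm e=\bm\xi/\|\bm\xi\|$, with any fixed unit vector at $\bm\xi=\bm0$. Cut the range $[0,C]\times[-1,1]$ of $(\|\bm\xi\|^2/R,\bm e'\bm\omega)$ into $O(\sqrt d)$ squares of side $\varepsilon$. For each $\bm\omega\in\Omega$, some square contributes at least $c/\sqrt d$ to $B(\sqrt{u_n}\,\bm\omega)$. One and the same square does so on a set $\Omega_1$ of probability at least $c/\sqrt d$. We may assume that its center $(\tau_n,\kappa_n)$ tends to $(\tau,\kappa)$. Let $\mathcal S$ be the corresponding shell.

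By Lemma \ref{lem:LD} there are numbers $\mu_n$ such that, for $\bm\omega\in\Omega_1$,
\begin{equation}\label{mass}
 \Pi\{\bm\xi\in\mathcal S:|\bm e'\bm\omega-\kappa_n|\le\varepsilon\}\ge\mu_n,\qquad
 \frac2R\log\mu_n\to\tau-K\big(\kappa^+\sqrt{\tau V(\ell)}\big).
\end{equation}
Average the first inequality over $\bm\omega$ and use \eqref{cap}. This shows that $|\kappa|<1$ and
\[
 H:=K\big(\kappa^+\sqrt{\tau V(\ell)}\big)+a\log(1-\kappa^2)\ge\tau .
\]
In particular $\kappa\ge0$. Part 3 of Lemma \ref{lem:LD} gives $H\le G(\tau V(\ell))$, and so $F(\tau,\ell)\ge0$.

\emph{Step 2: spreading the mass.} Let $0\le\kappa_1\le\kappa$, and let $\tilde{\bm\omega}$ be uniform on the sphere. We claim that, with probability tending to one,
\begin{equation}\label{spread}
 \Pi\{\bm\xi\in\mathcal S:|\bm e'\tilde{\bm\omega}-\kappa_1|\le o(1)\}
 \ge\mu_n\Big(\frac{1-\kappa_1^2}{1-\kappa^2}\Big)^{d/2}e^{-o(d)},
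\end{equation}
where the $o$ terms are nonrandom. It suffices to prove this on a set of probability at least $c/\sqrt d$. Indeed, by concentration, the $\varepsilon$-neighborhood of such a set has probability tending to one, and passing to it changes only the $o(1)$. For $\kappa_1=\kappa$ the set $\Omega_1$ will do.

For $\kappa_1<\kappa$, put $t=\kappa_1/\kappa$ and $\tilde{\bm\omega}=t\bm\omega+\sqrt{1-t^2}\,\bm v$, where $\bm v$ is a uniform unit vector orthogonal to $\bm\omega$. The pair $(\bm\omega,\tilde{\bm\omega})$ is exchangeable. Define
\[
 Y=\Pi\{\bm\xi\in\mathcal S:|\bm e'\bm\omega-\kappa_n|\le\varepsilon,\ |\bm e'\tilde{\bm\omega}-t\kappa_n|\le2\varepsilon\}.
\]
For each $\bm e$ we have $\PR(|\bm e'\bm v|>\varepsilon\,|\,\bm\omega)\le1/\{\varepsilon^2(d-1)\}\to0$. By \eqref{mass} and Markov's inequality, $\PR(Y\ge\mu_n/2\,|\,\bm\omega)\ge1/2$ on $\Omega_1$. Hence $\PR(Y\ge\mu_n/2)\ge c/\sqrt d$. It follows that
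\begin{equation}\label{EY}
 E[Y|\tilde{\bm\omega}]\ge c\mu_n/\sqrt d
\end{equation}
on a set of $\tilde{\bm\omega}$ of probability at least $c/\sqrt d$.

On the other hand, given $\tilde{\bm\omega}$ we have $\bm\omega=t\tilde{\bm\omega}+\sqrt{1-t^2}\,\tilde{\bm v}$, with $\tilde{\bm v}$ a uniform unit vector orthogonal to $\tilde{\bm\omega}$. Suppose that $\bm e$ satisfies the second constraint in $Y$. The first constraint then requires the cosine between $\tilde{\bm v}$ and the projection of $\bm e$ on $\tilde{\bm\omega}^\perp$ to be $\nu+o(1)$, where
\[
 \nu=\frac{\kappa-t\kappa_1}{\sqrt{(1-t^2)(1-\kappa_1^2)}},\qquad 1-\nu^2=\frac{1-\kappa^2}{1-\kappa_1^2}.
\]
By \eqref{cap} in dimension $d-1$ and Fubini's theorem,
\[
 E[Y|\tilde{\bm\omega}]\le(1-\nu^2)^{d/2}e^{o(d)}\,\Pi\{\bm\xi\in\mathcal S:|\bm e'\tilde{\bm\omega}-t\kappa_n|\le2\varepsilon\}.
\]
Together with \eqref{EY}, this proves \eqref{spread}.

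\emph{Step 3: the Bayes factor under $\cM_1$.} Here $\bm z=\sqrt u\,\tilde{\bm\omega}$ with $\tilde{\bm\omega}$ uniform, and $Nu/R\to a$. Restrict the integral \eqref{B-delta} to the set in \eqref{spread}. By Lemma \ref{lem:LD} and \eqref{mass},
\begin{equation}\label{null-lower}
 (2/R)\log B\ge K(\kappa_1\sqrt{\tau a})+a\log(1-\kappa_1^2)-H-o_P(1).
\end{equation}
Let $\kappa_0$ attain the supremum in part 3 of Lemma \ref{lem:LD} for $G(\tau a)$, and take $\kappa_1=\min(\kappa,\kappa_0)$.

If $\kappa_1=\kappa_0$, the constant in \eqref{null-lower} is $G(\tau a)-H$, and \eqref{goal} follows. Otherwise $\kappa_1=\kappa<\kappa_0$, and the constant is $K(\kappa\sqrt{\tau a})-K(\kappa\sqrt{\tau V(\ell)})$. This expression is nonincreasing in $\kappa$, since $K$ is convex and nondecreasing and $V(\ell)>a$. So it is at least its value at $\kappa_0$, which is at least $G(\tau a)-G(\tau V(\ell))$ by part 3 of Lemma \ref{lem:LD}. This proves \eqref{goal} and the theorem.

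\section{Proof of Theorem \ref{thm:attain}}
\label{app:attain}
Write $\tau_0=\tau(\ell_0)$. By \eqref{series}, $B=B(u)$ is a power series in $u$ with positive coefficients. Let $J=uB'(u)/B(u)$, and let $\pi=B/(1+B)$ be the posterior probability of $\cM_{A+1}$. Then \eqref{B-delta} becomes
\begin{equation}\label{phi}
 \bm\delta_\Pi=\phi\,\bm x,\qquad \phi=\frac{2\pi J}{u(N+2\pi J)} .
\end{equation}

\begin{center}{\bfseries the Bayes factor: parts 2 and 3}\end{center}
Under \eqref{hyper-g}, $\|\bm\xi\|^2=g\chi^2_d$. Conditioning on $d/2\le\chi_d^2\le2d$, we see that $\|\bm\xi\|^2/R$ falls in any fixed subinterval of $(0,\infty)$ with probability at least $c/R$. Lemmas \ref{lem:LD} and \ref{lem:grad} therefore give
\begin{equation}\label{B-limit}
 \frac2R\log B(u_n)\to\max_{\tau\ge\tau_0}\{G(\tau v)-\tau\}\qquad\text{if }\ \frac{Nu_n}R\to v\in[0,1/b).
\end{equation}
For $v=V(\ell)$ the limit is $F(\max(\tau_0,\ell),\ell)$. It is negative for $\ell<\ell_0$, positive for $\ell>\ell_0$, and equal to $-\cE(\ell_0)$ for $\ell=0$. Parts 2 and 3 now follow from \eqref{LLN}. The case $\lambda/R\to\infty$ is included, because $B$ increases with $u$ and $u$ increases stochastically with $\lambda$.

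The function $\log B$ is convex in $\log u$. The limit in \eqref{B-limit} is differentiable in $\log v$, since the maximizer is unique. So the derivatives converge locally uniformly. By \eqref{Gprime}, if $Nu_n/R\to V(\ell)>0$, then
\begin{equation}\label{J-limit}
 2J/R\to s(\ell),\qquad\text{where } s=s(\ell)\text{ solves } sV(s)=\max(\tau_0,\ell)V(\ell).
\end{equation}

\begin{center}{\bfseries preparation: the limiting loss}\end{center}
\begin{lem}\label{lem:D}
Put $D(\ell)=\{s(\ell)-\ell\}/\{1+bs(\ell)\}$. Then $0\le D(\ell)\le\ell_0$ for all $\ell\ge\ell_0$.
\end{lem}
\begin{proof}
For $\ell\ge\tau_0$ we have $s=\ell$ and $D=0$. Let $\ell_0\le\ell\le\tau_0$, so that $s\ge\ell$, and put $\bar V=\{a+V(s)\}/2$. The inverse function $V^{-1}$ is convex and vanishes at $a$. Using this and then Jensen's inequality,
\[
 \psi(s)-s=\int_a^{V(s)}\frac{V^{-1}(w)}w\,dw
 \le\frac s{V(s)-a}\int_a^{V(s)}\Big(1-\frac aw\Big)dw
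 \le s\Big(1-\frac a{\bar V}\Big).
\]
Thus $\psi(s)\le sV(s)/\bar V$. But $F(\tau_0,\ell)\ge0$ says that $\psi(s)\ge\tau_0=sV(s)/V(\ell)$. Hence $V(\ell)\ge\bar V$, that is, $V(s)-V(\ell)\le V(\ell)-V(0)$. This inequality is the same as $D(\ell)\le\ell$.

It remains to show that $D$ is nonincreasing. Logarithmic differentiation of $sV(s)=\tau_0V(\ell)$ gives
\[
 s'\Big\{\frac1s+\frac{1-ab}{(a+s)(1+bs)}\Big\}=\frac{1-ab}{(a+\ell)(1+b\ell)} .
\]
The derivative $D'$ has the sign of $s'(1+b\ell)-(1+bs)$. So $D'\le0$ is equivalent to
\[
 \frac{(1-ab)\,s\,D(\ell)}{(a+s)(a+\ell)}\le1,
\]
which holds because $D(\ell)\le\ell$.
\end{proof}

\begin{center}{\bfseries preparation: the estimator for large $X$}\end{center}
\begin{lem}\label{lem:tail}
For $i=0,1$, put $A_i=Nu/2-u(1-u)B'/(i+B)$. There is an $X_1$ such that, for all large $n$ and all $u$ with $X\ge X_1$,
\[
 B\ge e^RX,\qquad |A_i-d/2-1|\le e^{-R}/X .
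\]
\end{lem}
\begin{proof}
Write $B=(B_0-B_-)/Z$. Here $B_0$ is the Bayes factor of the prior \eqref{hyper-g}, $B_-$ is the contribution to it from $\|\bm\xi\|^2<L$, and $Z\le1$ is the probability of $\|\bm\xi\|^2\ge L$. With $t=1/(1+g)$ and an integration by parts,
\[
 B_0=\int_0^1t^{d/2}(1-u+tu)^{-N/2}dt,\qquad u(1-u)B_0'=(Nu/2-d/2-1)B_0+1 .
\]
Therefore
\begin{equation}\label{A-id}
 (A_i-d/2-1)\,Z(i+B)=(Nu/2-d/2-1)(iZ-B_-)+u(1-u)B_-'-1 .
\end{equation}
Let $X\ge1$, so that $Nu\ge cR$. The power series $B_-$ is entire with positive coefficients. Hence $B_-(u)$ and $uB_-'(u)$ are both at most $B_-(3u)\le M(\sqrt{3Lu})$. Put $P=-N\log(1-u)\ge Nu$. By \eqref{M-bounds}, both $B_-$ and the absolute value of the right side of \eqref{A-id} are at most $\exp(C\sqrt{RP})$. So it suffices to prove that
\begin{equation}\label{B0-lower}
 B_0\ge2e^RX\exp(C\sqrt{RP})\qquad(X\ge X_1).
\end{equation}

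For $t\le1/X$ we have $1-u+tu\le(1-u)(1+R/N)$. Restricting the integral for $B_0$ to these $t$ gives
\[
 2\log B_0\ge P-(d+2)\log X-2R .
\]
With $N_1=\min(N,2R)$, we have $P=N\log(1+RX/N)\ge N_1\log(X/2)$. Moreover, $R/N_1$ is bounded and $(d+4)/N_1\to\max(ab,a/2)<1$. So, for $X\ge X_1$, the ratio $(d+4)(\log X)/P$ stays below a constant less than $1$, while $R/P$ is as small as we wish if $X_1$ is large. This proves \eqref{B0-lower}.
\end{proof}

Formula \eqref{phi} can be rewritten as
\[
 \bm\delta_\Pi=\Big(1-\frac{A_1}{N/2-A_1}\frac{W_E}{W_H}\Big)\bm x .
\]
We compare it with the estimator of \citet{James-Stein-1961} given by
\[
 \bm\delta^\circ=(1-\zeta W_E/W_H)\bm x,\qquad \zeta=(d+2)/(m-2).
\]
For all data,
\begin{equation}\label{global}
 \|\bm\delta_\Pi-\bm x\|^2\le\frac{CR}{1+X}\frac{W_E}N,\qquad
 \|\bm\delta_\Pi-\bm\delta^\circ\|^2\le\frac{CR}{X^3}\frac{W_E}N .
\end{equation}
For $X\ge X_1$, both bounds follow from Lemma \ref{lem:tail}, $m\ge cN$ and $W_H=RXW_E/N$. For $X\le X_1$, the denominator in \eqref{B-delta} is at least $N(1+B)$, so Lemma \ref{lem:grad} gives $\|\bm\delta_\Pi\|^2\le CRW_T/N\le CRW_E/N$. Also $\|\bm\delta^\circ-\bm x\|^2\le CRW_E/(NX)$, and both bounds follow again.

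\begin{center}{\bfseries main part: the risk}\end{center}
If part 1 fails, there is a sequence of parameters with risk at least $R$ and $\lambda/R\to\ell\in[0,\infty]$. We rule out every $\ell$.

Let $\ell<\infty$. By \eqref{global}, $\|\bm\delta_\Pi-\bm\theta\|^2/R$ is uniformly integrable. So it suffices to bound it, with probability tending to one, by a constant less than $1$. If $\ell<\ell_0$, it tends to $\ell<1$ by \eqref{small-delta} and part 2. If $\ell\ge\ell_0$, then $\phi$ is bounded in probability and
\[
 \|\bm\delta_\Pi-\bm\theta\|^2/R=(1-\phi)^2\ell+\phi^2a+o_P(1).
\]
For $\ell>\ell_0$ we have $\pi\to1$. By \eqref{phi} and \eqref{J-limit},
\[
 \phi\to\frac{s}{(1+bs)V(\ell)}=\frac{\ell+D(\ell)}{a+\ell}.
\]
By Lemma \ref{lem:D}, the limiting loss is
\[
 \frac{a\ell+D(\ell)^2}{a+\ell}\le\frac{a\ell+\ell_0^2}{a+\ell}<1,
\]
where the last step uses $a+(1-a)\ell\ge\ell_0>\ell_0^2$. For $\ell=\ell_0$, the factor $\phi$ lies between $0$ and the same limit plus $o_P(1)$, since it increases with $\pi\in[0,1]$. The loss is convex in $\phi$ and is less than $1$ at both ends, so this case is settled too.

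Let $\ell=\infty$. Then $X\to\infty$ in probability, and \eqref{global} gives $E\|\bm\delta_\Pi-\bm x\|^2=o(R)$. So $\Risk/R\to a$, which is enough if $a<1$.

If $a=1$, then $d\sim R\to\infty$ and $d=o(\lambda)$. The James--Stein risk formula gives
\[
 \Risk(\bm\delta^\circ)=d-\{2(d-2)m\zeta-m(m+2)\zeta^2\}E[W_H^{-1}]\le d-\frac{d^2}{2\lambda},
\]
since $E[W_H^{-1}]\ge1/(d+\lambda)$. Represent $W_H$ as $\chi^2_{d+2I}$, where $I$ is Poisson with mean $\lambda/2$. For $d\ge8$,
\[
 E[W_H^{-3}]\le E\big[\{8(I+1)(I+2)(I+3)\}^{-1}\big]\le\lambda^{-3}.
\]
So \eqref{global} gives $E\|\bm\delta_\Pi-\bm\delta^\circ\|^2\le Cd^4/\lambda^3$. By Minkowski's inequality,
\begin{equation}\label{Minkowski}
 \sqrt{\Risk(\bm\delta_\Pi)}\le\sqrt d-\frac{d^{3/2}}{4\lambda}+\frac{Cd^2}{\lambda^{3/2}}<\sqrt d\le\sqrt R .
\end{equation}
This completes the proof.

\section{Proof of Theorem \ref{thm:two-way}}
\label{app:two-way}
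\begin{center}{\bfseries part 1}\end{center}
Write \eqref{B-delta} in dimension $pq-1$, with $n-1$ in place of $N$ and with $B$ the sum of the four non-null Bayes factors. The gradients of the additive Bayes factors have no interaction component. So \eqref{small-delta} holds for the interaction component of the Bayes rule, with $\BF_{F:1}$ in place of $B$.

Draw $(\bm\theta_0,\bm\theta)$ uniformly from the sphere of squared radius $\ell(pq-1)$. Since $k=o(pq)$, the component $\bm\theta$ carries a fraction $1-o_P(1)$ of the squared length. Hence \eqref{Omega} holds for $\BF_{F:1}$. The rest of Appendix \ref{app:upper} uses only \eqref{Omega}, and it applies unchanged.

\begin{center}{\bfseries the Bayes factors: \eqref{two-BF}, parts 2(b) and 2(c)}\end{center}
Under $\cM_F$, integrate out $\theta_1$ and $\bm\theta_0$, and substitute $t_0=w/\sigma^2$ and $t=(1-w)/\sigma^2$. The marginal density becomes a multiple of
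\[
 \frac1{Z_F}\int_0^\infty t_0^{(k-1)/2}e^{-t_0W_T/2}dt_0
 \int\!\!\int_0^\infty t^{N/2-1}e^{-tS/2+\sqrt t\,\bm\xi'\bm x-\|\bm\xi\|^2/2}\,dt\,\Pi_L(d\bm\xi),
\]
and so of $W_T^{-(k+1)/2}S^{-N/2}B(u)/Z_F$. Replacing $\Pi_L$ by the point mass at $\bm0$ gives the marginal density under $\cM_{A+B+1}$, with the same constant. The same substitution works for the other additive models, and \eqref{two-BF} follows.

Under $\mathrm{Beta}(1/2,N/2)\otimes\Pi_L$, both $nw$ and $\|\bm\xi\|^2/n$ are bounded in probability. Hence $c\le Z_F\le1$. Since $k=o(n)$, Stirling's formula gives $C_\gamma=e^{o(n)}$. Thus, for every additive $\gamma$ and all data,
\begin{equation}\label{ratio}
 \BF_{\gamma:1}/\BF_{(A+B+1):1}=e^{o(n)}(S/S_\gamma)^{N/2}\le e^{o(n)} .
\end{equation}
So the posterior odds of $\cM_F$ are $e^{o(n)}B(u)$. The law of $u$ does not involve the main effects, \eqref{LLN} still holds, and $\lambda/R\sim rc_{AB}$. Part 2(c) now follows from \eqref{B-limit}. So does the first claim of part 2(b), since $S_\gamma/S\to1$ in probability under $\cM_\gamma$.

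For the second claim, let $\cM_{\gamma'}$ be another additive model. If it does not contain $\cM_\gamma$, then $S_{\gamma'}/S_\gamma\ge1+c/2$ with probability tending to one, and so $\BF_{\gamma':1}/\BF_{\gamma:1}\to0$. If it contains $\cM_\gamma$, put $j=k_{\gamma'}-k_\gamma\ge1$. Then $C_{\gamma'}/C_\gamma\le(Ck/n)^{j/2}$ and $N\log(S_\gamma/S_{\gamma'})=O_P(j)$, so the ratio again tends to zero.

\begin{center}{\bfseries the risk: part 2(a)}\end{center}
Here $N$, $R$, $m$ and $n$ have the same order. Let $\bm v=(\bm x_0,\bm x)$, and let $f(\bm v,W_E)$ be the marginal density summed over the five models. The Bayes rule is
\[
 \bm\delta=\bm v+\frac{\nabla_{\bm v}\log f}\eta,\qquad \eta=E[\sigma^{-2}|\bm y]=-2\frac{\partial\log f}{\partial W_E}.
\]
Let $\pi_\gamma$ and $\pi$ be the posterior probabilities of the additive models and of $\cM_F$. Let $\bm P_\gamma$ be the projection of $\mathbb R^k$ on the mean space of $\cM_\gamma$. From \eqref{two-BF},
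\begin{align*}
 \eta&=\frac{k+1}{W_T}+\sum_\gamma\frac{\pi_\gamma N}{S_\gamma}+\frac{\pi(N+2J)}S,\\
 -\nabla_{\bm x_0}\log f&=\frac{k+1}{W_T}\bm x_0+\sum_\gamma\frac{\pi_\gamma N}{S_\gamma}(\bm I-\bm P_\gamma)\bm x_0,\\
 -\nabla_{\bm x}\log f&=\Big(\eta-\frac{2\pi J}{uS}\Big)\bm x .
\end{align*}
By \eqref{ratio}, $\pi_\gamma(1-S/S_\gamma)^{1/2}=o(1)$ uniformly in the data. Also $\|(\bm I-\bm P_\gamma)\bm x_0\|^2=S_\gamma-S$. Hence, uniformly in the data, $\eta S=N+2\pi J+o(n)$ and
\begin{equation}\label{two-delta}
 \bm\delta=\big(\bm x_0+o(\sqrt S),\ \phi\bm x\big),\qquad \phi=\frac{2\pi J}{u\{N+2\pi J+o(n)\}} .
\end{equation}

Let $\bm\delta^\circ$ and $\eta^\circ$ be obtained in the same way from
\[
 f^\circ=W_T^{-(k+1)/2}\|\bm x\|^{-(d+2)}W_E^{-(m-3)/2}.
\]
That is,
\[
 \eta^\circ=\frac{k+1}{W_T}+\frac{m-3}{W_E},\qquad
 \bm v-\bm\delta^\circ=\frac{(k+1)\bm v}{W_T\eta^\circ}+\frac{(d+2)(\bm0,\bm x)}{\|\bm x\|^2\eta^\circ}.
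\]
In particular $\|\bm\delta^\circ-\bm v\|^2\le CW_E/X$. We claim that, for all data,
\begin{equation}\label{two-global}
 \|\bm\delta-\bm v\|^2\le CW_E,\qquad\|\bm\delta-\bm\delta^\circ\|^2\le CW_E/X^3 .
\end{equation}
For $X\le X_1$ we have $S\le CW_E$. Lemma \ref{lem:grad} and $\pi\le B/(Z_F+B)$ give $\|\phi\bm x\|\le C\sqrt S$, so \eqref{two-global} follows from \eqref{two-delta}. For $X\ge X_1$, use the identities
\[
 \frac{N+2J}S=\frac{N-2A_0}{W_E},\qquad \frac{N+2J}S-\frac{2J}{uS}=\frac{2A_0}{\|\bm x\|^2}.
\]
By Lemma \ref{lem:tail} and \eqref{ratio}, we have $|2A_0-d-2|\le1/X$ and $\sum_\gamma\pi_\gamma\le1/(nX)$. Since $N-d-2=m-3$, it follows that
\[
 |\eta-\eta^\circ|\le\frac C{XW_E},\qquad
 \|\nabla_{\bm v}\log f-\nabla_{\bm v}\log f^\circ\|\le\frac C{X\|\bm x\|}.
\]
As $\eta^\circ\ge cn/W_E$ and $\|\nabla_{\bm v}\log f^\circ\|\le Cn/\|\bm x\|$, this gives \eqref{two-global} again.

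Now take any sequence of parameters with $\lambda/R\to\ell\in[0,\infty]$ and arbitrary main effects. If $\ell<\infty$, then \eqref{two-delta} shows that the additive component has risk $o(n)$. For the interaction component, $\pi\to0$ if $\ell<\ell_0$ and $\pi\to1$ if $\ell>\ell_0$, and \eqref{two-global} gives uniform integrability. So the argument of Appendix \ref{app:attain} yields $\limsup\Risk/d<1$.

If $\ell=\infty$, we apply the identity of \citet{Stein-1981} to $\bm\delta^\circ$. The first term of $\bm v-\bm\delta^\circ$ has nonnegative divergence, because $W_T\eta^\circ$ is affine in $\|\bm v\|^2$ with positive coefficients. The second has divergence at least $(d^2-4)/(\|\bm x\|^2\eta^\circ)$, because $\eta^\circ$ decreases in $\|\bm x\|$. Moreover,
\[
 \|\bm v-\bm\delta^\circ\|\le\frac{k+d+3}{\|\bm x\|\eta^\circ},\qquad m-3\le W_E\eta^\circ\le m+k-2 .
\]
Since $k=o(d)$ and $d=o(\lambda)$, we obtain
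\begin{align*}
 \Risk(\bm\delta^\circ)-(k+d)
 &\le\Big\{\frac{(k+d+3)^2m(m+2)}{(m-3)^2}-\frac{2(d^2-4)m}{m+k-2}\Big\}E\|\bm x\|^{-2}\\
 &\le-\frac{d^2}{2\lambda}.
\end{align*}
By \eqref{two-global}, $E\|\bm\delta-\bm\delta^\circ\|^2\le Cd^4/\lambda^3$. Minkowski's inequality, as in \eqref{Minkowski}, gives $\Risk(\bm\delta)<k+d=pq-1$ for large $n$. This proves part 2(a).

\end{document}
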